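# Constraint Tightening by Gaussian Link Noise in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Without constraints, the effect of independent link noise on the average state of a network decreases with the number of agents. We ask what becomes of this noise when each agent projects onto a private convex set. We study the algorithms of Srivastava, Nedić and Stipanović on a fixed connected undirected network with Gaussian link noise and constant step sizes. The feasible set is assumed to be bounded and to contain a ball larger than the agents' fluctuations. We show that, up to explicit errors, the algorithms solve a different problem, in which feasibility is replaced by a joint chance constraint. Consider a regular graph with $m$ nodes, independent isotropic link noise and a common constraint set. There the boundary moves inward by a margin of order $\sqrt{\alpha t_{\rm cov}/m}$, where $\alpha$ is the consensus step and $t_{\rm cov}$ is the cover time. For fixed problem data and a suitable subgradient step, the remaining long-run error is $O(\sqrt{\alpha t_{\rm hit}/m})$, where $t_{\rm hit}$ is the maximal hitting time. When $t_{\rm cov}/t_{\rm hit}$ is large and the margin is small, no subgradient step avoids a worst-case error of the order of the margin. For compact sets and strongly convex objectives, the description extends to stagewise diminishing steps.

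## I. Introduction

Projected consensus and subgradient methods let a network solve a problem whose constraints are known only to individual agents [2]. Srivastava, Nedić and Stipanović [1] adapted these methods to noisy links. They introduced one step size $\alpha$ for communication and another, $\gamma$, for subgradients, and proved almost sure convergence when both decay suitably. Their basic inequality charges each of the $m$ agents the full variance of its noise. Without constraints, the network average receives only a fraction $1/m$ of that variance.

In this paper we ask whether this gain survives the projections. We show that it does, but for a different feasible set. Let $\phi=(\phi_1,\dots,\phi_m)$ be the stationary disagreement of the *unconstrained* noisy iteration, and let $X_i$ be the set of agent $i$. On a fixed network with Gaussian noise, constant steps and a sufficiently large interior ball, the algorithm approximately solves

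$$\text{minimize } f(y)\quad\text{subject to}\quad \mathbb P\big(y+\phi_i\in X_i\text{ for all }i\big)\ge \tfrac12 .$$

Our estimates are non-asymptotic and bound the objective value from both sides. With $\gamma$ tuned, their error is governed by the fluctuation of a single agent. The displacement of a constraint is governed by the largest fluctuation among the agents who hold it. On regular graphs, these two scales are the hitting time and the cover time. Consequently, on a large network the average can settle a fixed distance from the optimum although each agent's mean disagreement tends to zero.

Unconstrained noisy consensus is treated in [4], [5], and [5] expresses its steady-state disagreement through hitting times. Error bounds for optimization with imperfect links appear in [3], [6]–[8]. These are upper bounds on the error relative to the original optimum. To our knowledge, none identifies a displacement of the feasible set or a role for the cover time.

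The mechanism is known in probability as entropic repulsion: a wall lifts a Gaussian field by about the size of its maximum. In equilibrium this is classical [9], and it is now known very precisely in the plane [10]. The closest dynamical results concern scalar fields above a flat wall on a lattice. Ferrari, Fontes, Niederhauser and Vachkovskaia [11] bound the mean height up to constants or logarithmic factors, and Deuschel and Nishikawa [12] treat the Langevin version. We take from [11] the idea of comparison with a free field driven by the same noise.

Our setting has arbitrary finite graphs, vector states, different convex sets and an objective function. In general it has neither monotonicity nor an explicit invariant measure. The new tool is a copy of the free field that uses the same noise but never violates a constraint. We construct it by optimal transport, at an energy cost independent of $m$. The link between the free field and the cover time is due to Ding, Lee and Peres [13] and Zhai [14].

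Section II introduces the model and identifies the set approached by constrained consensus. Section III computes the margin and treats optimization. Section IV concludes.

**Notation.** For $\mathbf u=(u_1,\dots,u_m)\in(\mathbb R^n)^m$, let $\bar u=\frac1m\sum_i u_i$, $|\mathbf u|^2=\frac1m\sum_i\|u_i\|^2$ and $\|\mathbf u\|_\infty=\max_i\|u_i\|$. We identify $y\in\mathbb R^n$ with $(y,\dots,y)$, and an $m\times m$ matrix $M$ with $M\otimes I_n$. We write $\|\mathbf u\|_M^2=\mathbf u'M\mathbf u$. The map $\Pi\mathbf u=\mathbf u-\bar u$ projects onto $\mathcal H=\{\mathbf u:\bar u=0\}$. The set $K\ominus a$ consists of the centers of closed balls of radius $a$ contained in $K$. Time averages are written $\langle a_k\rangle_T=\frac1T\sum_{k=0}^{T-1}a_k$. The letters $C,c$ denote universal positive constants that may change between lines.

## II. Constrained Consensus

There are $m\ge2$ agents. Agent $i$ hears $x_j(k)+\xi_{ij}(k+1)$ from each neighbor $j$ and gives it weight $r_{ij}$. Let $L$ be the weighted Laplacian, $W=I-\alpha L$ and $\xi_i=\sum_jr_{ij}\xi_{ij}$. Starting from given points $x_i(0)\in X_i$, the iteration is

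$$\mathbf v(k+1)=W\mathbf x(k)+\alpha\xi(k+1),\qquad x_i(k+1)=P_{X_i}\big[v_i(k+1)-\gamma g_i(k+1)\big].\tag{1}$$

The consensus algorithm of [1] is the case $\gamma=0$. We keep the inputs $g_i$ because they will be subgradients in Section III.

### A. Model Assumptions

*Assumption 1:* The graph is fixed and connected, the weights are symmetric and nonnegative, and $0<\alpha\le1/\lambda_{\max}(L)$.

*Assumption 2:* All processes are adapted to a filtration $\{\mathcal F_k\}$. The vector $\xi(k+1)$ is independent of $\mathcal F_k$ and has law $N(0,\Gamma)$, where $0\prec\Gamma\preceq\sigma^2I$. The inputs satisfy $\mathbb E[\|g_i(k+1)\|^2\mid\mathcal F_k]\le G^2$.

Without constraints or inputs, the disagreement $\Pi\mathbf x(k)$ has the stationary law $N(0,\Sigma)$, where $\Sigma$ is the positive definite solution on $\mathcal H$ of

$$\Sigma=W\Sigma W+\alpha^2\Pi\Gamma\Pi.\tag{2}$$

Let $\phi\sim N(0,\Sigma)$, let $L^+$ be the pseudoinverse of the $m\times m$ matrix $L$, and put

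$$R=\max_iL^+_{ii},\qquad s=\sigma\sqrt{\alpha R},\qquad J=\frac{mR}{\alpha},\qquad\beta=\gamma GJ.$$

Here $s$ bounds the standard deviation of one coordinate of one agent, $J$ is a time scale, and $\beta$ bounds the drift due to the inputs during that time. We have $s^2/J=\alpha^2\sigma^2/m$. Also $J\ge1$, since $mR\ge\operatorname{tr}L^+\ge\alpha$.

*Assumption 3:* The sets $X_i$ are closed and convex. Their intersection $X$ has diameter at most $B$. For some $\delta>0$, it contains the ball with center $\bar z$ and radius $\delta_0=\delta+s+\mathbb E\|\phi\|_\infty$.

We write $\kappa=B/\delta$, so that $\kappa\ge2$. If $X$ is bounded with nonempty interior, Assumption 3 holds for all small $\alpha$. The central object of the paper is the *effective feasible set*

$$Y=\big\{y\in\mathbb R^n:\ \mathbb P(y+\phi_i\in X_i\text{ for all }i)\ge\tfrac12\big\}.$$

### B. Preliminary Results

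*Lemma 1:* Under Assumptions 1 and 2, the following hold for all $\mathbf u$ and all $z,\mathbf b\in\mathcal H$.

1. $\|\Pi\mathbf u\|_\infty\le\sqrt R\,\|\mathbf u\|_L$.
2. $\Sigma\preceq\alpha\sigma^2L^+$. Hence $\|\Sigma^{1/2}z\|_L^2\le\alpha\sigma^2\|z\|^2$, $\ \|\Sigma^{1/2}z\|_\infty\le s\|z\|$ and $\mathbb E\|\phi_i\|^2\le ns^2$.
3. $\|W\mathbf u+\alpha\mathbf b\|^2\le\|\mathbf u\|^2-\alpha\|\mathbf u\|_L^2+\alpha\|\mathbf b\|_{L^+}^2$.

*Proof:* Part 1 is the Cauchy–Schwarz inequality for the dual norms $\|\cdot\|_L$ and $\|\cdot\|_{L^+}$, applied to each coordinate. By (2), $\Sigma\preceq\alpha^2\sigma^2(I-W^2)^{-1}\preceq\alpha\sigma^2L^+$ on $\mathcal H$. The matrices $\Sigma^{1/2}L\Sigma^{1/2}$ and $L^{1/2}\Sigma L^{1/2}$ have the same eigenvalues, and part 2 follows. For part 3, take an eigendirection of $L$ with eigenvalue $\lambda>0$. There the left side is the square of the convex combination $(1-\alpha\lambda)u+\alpha\lambda(b/\lambda)$, and Jensen's inequality applies. On the kernel of $L$ equality holds. ■

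The signed distance to a closed convex set $K$ is

$$\operatorname{sd}_K(x)=\sup_{\|\omega\|=1}\ \inf_{z\in K}\ \omega'(x-z).$$

Unless $K=\mathbb R^n$, when it equals $-\infty$, it is convex and 1-Lipschitz. For $a\ge0$, its sublevel set at $-a$ is $K\ominus a$. Define

$$h(\mathbf x)=\max_i\operatorname{sd}_{X_i}(x_i),\qquad\Phi(y)=\mathbb E\,h(y+\phi),\qquad Y_a=\{y:\Phi(y)\le-s-a\}.$$

The function $h$ is convex and 1-Lipschitz for $\|\cdot\|_\infty$, so $\Phi$ is convex and 1-Lipschitz. Assumption 3 gives $\bar z\in Y_\delta$. The next lemma uses the interior point argument of [15] and [1, Lemma 4].

*Lemma 2:* Under Assumptions 1–3, $Y$ is compact, $Y_0\subseteq Y\subseteq X\cap\{\Phi\le s\}$, and

$$\operatorname{dist}(y,Y_0)\le\kappa(\Phi(y)+s)_+\qquad\text{for all }y.\tag{3}$$

For $0\le a\le\delta$, each point of $Y$ is within $\kappa(2s+a)$ of $Y_a$.

*Proof:* The set $Y$ is closed because the $X_i$ are closed. If $y\notin X_i$, a separating hyperplane shows that $\mathbb P(y+\phi_i\in X_i)<1/2$. Thus $Y\subseteq X$. By Lemma 1.2 and the Gaussian Poincaré inequality, $h(y+\phi)$ has variance at most $s^2$. Cantelli's inequality then gives $Y_0\subseteq Y\subseteq\{\Phi\le s\}$.

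Suppose that $t=\Phi(y)+s>0$. By convexity, $\tilde y=(\delta y+t\bar z)/(\delta+t)$ lies in $Y_0\subseteq X$. Since $y-\tilde y=(t/\delta)(\tilde y-\bar z)$, we obtain (3). Finally, $y\in Y_0$ implies $(1-a/\delta)y+(a/\delta)\bar z\in Y_a$, and this point is within $\kappa a$ of $y$. ■

We use two facts about the quadratic Wasserstein distance $\mathcal W_2$ on a Euclidean space.

- **(T1)** If a narrowly continuous curve of laws $(\nu_t)_{0\le t\le1}$ with finite second moments solves $\partial_t\nu_t+\operatorname{div}(w_t\nu_t)=0$, then $\mathcal W_2(\nu_0,\nu_1)\le\int_0^1\|w_t\|_{L^2(\nu_t)}dt$ [16, Theorem 8.3.1].
- **(T2)** If $\mu$ is standard Gaussian, $q$ is Lipschitz and $q^2\mu$ is a probability measure, then $\mathcal W_2^2(q^2\mu,\mu)\le4\int\|\nabla q\|^2d\mu$. This combines the inequalities of Talagrand and Gross; see [17].

*Lemma 3:* Let Assumptions 1–3 hold, let $a\ge0$ and let $y\in Y_a$. Using the link noise and auxiliary variables independent of the algorithm, one can construct $\mathcal H$-valued processes with $\phi(k)\sim N(0,\Sigma)$ and

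$$\begin{aligned}\phi(k+1)&=W\phi(k)+\alpha\Pi\xi(k+1),\\ \psi(k+1)&=W\psi(k)+\alpha\Pi\xi(k+1)+\alpha\mathbf b(k+1).\end{aligned}$$

Their values at time $k$ do not depend on later noise, and:

1. $y+\psi_i(k)\in X_i\ominus a$ almost surely, for all $i$ and $k$;
2. $\mathbb E\|\mathbf b(k)\|_{L^+}^2\le4\alpha\sigma^2$;
3. $\mathbb E\|\psi(0)-\phi(0)\|_\infty^2\le4s^2$ and $\mathbb E\|\psi_i(k)\|^2\le9ns^2$.

*Proof:* Let $\mu$ be the standard Gaussian measure on $\mathcal H$. The function $z\mapsto(-h(y+\Sigma^{1/2}z)-a)_+$ is $s$-Lipschitz and has mean at least $s$. Dividing by its $L^2(\mu)$ norm therefore gives a 1-Lipschitz function $q$.

Let $z$ have law $q^2\mu$, and put $\chi=2\nabla q(z)/q(z)$. Then $\mathbb E\|\chi\|^2\le4$. Gaussian integration by parts gives

$$\mathbb E[zF(z)]=\mathbb E[\nabla F(z)+\chi F(z)]\tag{4}$$

for bounded smooth $F$ with bounded gradient. Every $\psi(k)$ will have the law of $\Sigma^{1/2}z$, which gives property 1. We choose $(\psi(0),\phi(0))$ by (T2), and Lemma 1.2 then gives property 3.

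We next estimate how far one free step moves this law. Put $A=\Sigma^{-1/2}W\Sigma^{1/2}$. By (2),

$$I-AA'=\alpha^2\Sigma^{-1/2}\Pi\Gamma\Pi\Sigma^{-1/2}\succeq0.$$

Hence $A_t=I+t(A-I)$ is a contraction for $0\le t\le1$. With $\zeta\sim\mu$ independent of $z$, let

$$z_t=A_tz+(I-A_tA_t')^{1/2}\zeta.$$

Then $z_0=z$, and $\Sigma^{1/2}z_1$ has the law of $W\Sigma^{1/2}z+\alpha\Pi\xi$ with $\xi\sim N(0,\Gamma)$ independent of $z$. For $\omega\in\mathcal H$,

$$\mathbb Ee^{\mathrm i\omega'z_t}=\mathbb Ee^{\mathrm i\omega'A_tz}\,\exp\big(\tfrac12\|A_t'\omega\|^2-\tfrac12\|\omega\|^2\big).$$

Differentiating and then using (4), we obtain

$$\frac d{dt}\mathbb Ee^{\mathrm i\omega'z_t}=\mathbb E\Big[\big(\mathrm i\omega'(A-I)z+\omega'(A-I)A_t'\omega\big)e^{\mathrm i\omega'z_t}\Big]=\mathbb E\big[\mathrm i\omega'(A-I)\chi\,e^{\mathrm i\omega'z_t}\big].$$

By Fourier inversion, the laws of $\Sigma^{1/2}z_t$ solve the continuity equation with velocity $\mathbb E[\Sigma^{1/2}(A-I)\chi\mid z_t]$. Moreover, $\Sigma^{1/2}(A-I)\chi=-\alpha L\Sigma^{1/2}\chi$, and

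$$\mathbb E\|\alpha L\Sigma^{1/2}\chi\|_{L^+}^2=\alpha^2\,\mathbb E\|\Sigma^{1/2}\chi\|_L^2\le4\alpha^3\sigma^2.$$

Apply (T1) on $(\mathcal H,\|\cdot\|_{L^+})$. It yields a coupling of the laws of $\Sigma^{1/2}z_1$ and $\Sigma^{1/2}z_0$ with mean square cost at most $4\alpha^3\sigma^2$.

Given $W\psi(k)+\alpha\Pi\xi(k+1)$, draw $\psi(k+1)$ from the conditional law of this coupling. Call the difference $\alpha\mathbf b(k+1)$. By induction the law of $\psi(k)$ is preserved, and property 2 holds. ■

Fix $y\in Y_a$ and the processes of Lemma 3. Let $e_i(k+1)=x_i(k+1)-v_i(k+1)+\gamma g_i(k+1)$ be the projection correction, and define

$$\mathbf u(k)=\mathbf x(k)-y-\psi(k),\qquad\mathbf p(k)=\mathbf v(k)-y-\psi(k),$$

$$U_k=\mathbb E|\mathbf u(k)|^2,\qquad Q_k=\big(R\,\mathbb E\|\mathbf u(k)\|_L^2\big)^{1/2},\qquad\pi_k=\frac1m\sum_i\mathbb E\|e_i(k)\|.$$

*Lemma 4:* Under Assumptions 1–3,

$$\mathbb E|\mathbf p(k+1)|^2\le U_k+\frac{5ns^2-Q_k^2}J,\qquad U_{k+1}+2a\pi_{k+1}\le\mathbb E|\mathbf p(k+1)-\gamma\mathbf g(k+1)|^2.\tag{5}$$

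With $S_k=\sqrt{U_0+5ns^2k/J}+\beta k/J$, it follows that

$$\sqrt{U_k}\le S_k,\qquad\langle Q_k^2\rangle_T+2aJ\langle\pi_{k+1}\rangle_T\le\frac{2J}TS_T^2.\tag{6}$$

*Proof:* The component $\Pi\xi$ of the noise cancels, leaving

$$\mathbf p(k+1)=W\mathbf u(k)-\alpha\mathbf b(k+1)+\alpha\bar\xi(k+1).$$

Since $\mathbf b(k+1)\in\mathcal H$, the cross term with the last summand is $2\alpha\bar u(k)'\bar\xi(k+1)$, which has mean zero. Also $\alpha^2\mathbb E\|\bar\xi\|^2\le ns^2/J$. Lemmas 1.3 and 3.2 now give the first inequality in (5).

Suppose that $w\in K\ominus a$ and $e=P_K[x]-x\ne0$. Testing the optimality condition of the projection at $w-ae/\|e\|$ gives

$$\|P_K[x]-w\|^2\le\|x-w\|^2-2a\|e\|.$$

This also holds when $e=0$. Taking $w=y+\psi_i(k+1)$ proves the second inequality in (5).

Write $\tilde U_{k+1}=\mathbb E|\mathbf p(k+1)|^2$ and recall that $\gamma G=\beta/J$. Minkowski's inequality and induction give $\sqrt{U_{k+1}}\le\tilde U_{k+1}^{1/2}+\gamma G\le S_{k+1}$. For $k<T$, therefore, $U_{k+1}+2a\pi_{k+1}\le\tilde U_{k+1}+2\gamma GS_T$. Summing over $k$ yields

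$$\sum_{k<T}\big(Q_k^2/J+2a\pi_{k+1}\big)\le U_0+5ns^2T/J+2T\gamma GS_T\le2S_T^2,$$

which completes (6). ■

The next lemma shows that the average cannot remain far outside $Y$. Put $F_k=\mathbb E\|\Pi\mathbf x(k)-\phi(k)\|_\infty$.

*Lemma 5:* Under Assumptions 1–3, for $T\ge4J$,

$$\langle F_k\rangle_T\le\langle Q_k\rangle_T+3s,\tag{7}$$

$$\langle\mathbb E\,\Phi(\bar x(k))_+\rangle_T\le C\big(\sqrt n\,s+\beta+\langle Q_k\rangle_T+J\langle\pi_{k+1}\rangle_T\big).\tag{8}$$

*Proof:* The process $\mathbf w=\psi-\phi$ satisfies $\mathbf w(k+1)=W\mathbf w(k)+\alpha\mathbf b(k+1)$. Summing Lemma 1.3 and using Lemma 3 gives

$$\langle R\,\mathbb E\|\mathbf w(k)\|_L^2\rangle_T\le4s^2(1+J/T)\le5s^2.$$

Since $\Pi\mathbf x-\phi=\Pi\mathbf u+\mathbf w$, Lemma 1.1 proves (7).

Let $N=\lceil J\rceil\le2J$. Averaging (1) over the agents gives

$$H_k:=\mathbb E\|\bar x(k+N)-\bar x(k)\|\le\sqrt{2n}\,s+2\beta+\sum_{j=1}^N\pi_{k+j}.$$

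Take a copy $\tilde\phi$ of $\phi$ independent of everything else, and set

$$\hat\phi=\phi(k+N)+W^N(\tilde\phi-\phi(k)).$$

Then $\hat\phi\sim N(0,\Sigma)$, and $\hat\phi$ is independent of $\bar x(k)$. Let $\lambda_2,\dots,\lambda_m$ be the positive eigenvalues of $L$. Lemma 1 and the inequality $e^{-t}\le1/t$ give

$$\mathbb E\|\hat\phi-\phi(k+N)\|_\infty^2\le2ns^2\sum_{j=2}^m(1-\alpha\lambda_j)^{2N}\le ns^2\frac{\operatorname{tr}L^+}{\alpha N}\le ns^2.$$

The iterates satisfy their own constraints, so $h(\mathbf x(k+N))\le0$. Hence

$$h(\bar x(k)+\hat\phi)\le\|\bar x(k)+\hat\phi-\mathbf x(k+N)\|_\infty.$$

Conditioning on $\bar x(k)$, and noting that the right side is nonnegative, we obtain

$$\mathbb E\,\Phi(\bar x(k))_+\le H_k+F_{k+N}+\sqrt n\,s.$$

As $\Phi$ is 1-Lipschitz, the same bound with $2H_k$ in place of $H_k$ holds for $\mathbb E\,\Phi(\bar x(k+N))_+$. Sum both bounds over $0\le k<T-N$. Since $T\ge2N$, the indices $k$ and $k+N$ cover $\{0,\dots,T-1\}$. Each $\pi_j$ occurs at most $N$ times in $\sum_kH_k$, so (7) yields (8). ■

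### C. Approach to the effective feasible set

Let $\Delta(k)=\min_{y\in Y}|\mathbf x(k)-y|$.

*Theorem 1:* Let Assumptions 1–3 hold, and let $\gamma\ge0$.

1. For all $k$,
$$\mathbb E\Delta(k)\le Ce^{-ck/(\kappa^2J)}\Delta(0)+C(\kappa\sqrt n\,s+\kappa^2\beta).$$
2. For every $y\in Y$ and all $k$,
$$\big(\mathbb E|\mathbf x(k)-y|^2\big)^{1/2}\le|\mathbf x(0)-y|+C(\kappa+\sqrt n)s+\alpha\sigma\sqrt{5nk/m}+\gamma Gk.$$
3. For every agent $i$,
$$\limsup_{T\to\infty}\langle\mathbb E\|x_i(k)-\bar x(k)\|\rangle_T\le C(\sqrt n\,s+\kappa\beta).$$

*Proof:* For part 2, use Lemma 2 to move $y$ by at most $2\kappa s$ into $Y_0$. Then apply the first inequality in (6) and Lemma 3.3.

For part 1, take $T$ with $\theta:=\sqrt{T/J}\ge\kappa$, so that $T\ge4J$. Put

$$\varepsilon=\Delta(0)/\theta+\sqrt n\,s+\theta\beta.$$

Let $a=\varepsilon$ if $\varepsilon\le\delta$, and $a=0$ otherwise. By Lemma 2 there is $y\in Y_a$ with $|\mathbf x(0)-y|\le\Delta(0)+3\theta\varepsilon$. For this $y$ we have $S_T\le C\theta\varepsilon$, and (6) gives

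$$\langle Q_k^2\rangle_T+2aJ\langle\pi_{k+1}\rangle_T\le C\varepsilon^2.\tag{9}$$

By (7), $\langle F_k\rangle_T\le C\varepsilon$. Together with Lemma 1.2, this implies

$$\langle\mathbb E|\Pi\mathbf x(k)|\rangle_T\le C\varepsilon,\qquad\langle\mathbb E\|x_i(k)-\bar x(k)\|\rangle_T\le C\varepsilon\quad\text{for each }i.\tag{10}$$

We claim that $\langle\mathbb E\operatorname{dist}(\bar x(k),Y)\rangle_T\le C\kappa\varepsilon$. If $\varepsilon\le\delta$, this follows from (3), (8) and (9).

If $\varepsilon>\delta$, put $t=\|\Pi\mathbf x(k)\|_\infty$. Since $h(\bar x(k))\le t$ and $h(\bar z)\le-\delta_0$, the point $(\delta_0\bar x(k)+t\bar z)/(\delta_0+t)$ lies in $X$. Thus $\|\bar x(k)-\bar z\|\le B(1+t/\delta_0)$. Now $\bar z\in Y$ and $\mathbb Et\le\delta_0+F_k$, so

$$\mathbb E\operatorname{dist}(\bar x(k),Y)\le2B+\kappa F_k.$$

Because $B=\kappa\delta<\kappa\varepsilon$, the claim holds in this case too.

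The claim and (10) give $\langle\mathbb E\Delta(k)\rangle_T\le C\kappa\varepsilon$. Part 2, applied conditionally on $\mathcal F_k$, gives

$$\mathbb E\Delta(j)\le\mathbb E\Delta(k)+C(\theta\sqrt n\,s+\theta^2\beta)\qquad\text{for }k\le j\le k+T.\tag{11}$$

Set $j=T$ and average over $k<T$. For a universal $C_1\ge1$, we obtain

$$\mathbb E\Delta(T)\le\frac{C_1\kappa}\theta\Delta(0)+C(\theta\sqrt n\,s+\theta^2\beta).$$

Choose $T=\lceil4C_1^2\kappa^2J\rceil$. Then the first coefficient is at most $1/2$, and $\theta\le C\kappa$. Iterating over blocks of length $T$, and using (11) within a block, proves part 1. Part 3 follows by applying (10) conditionally on each block and using part 1. ■

For $\gamma=0$, parts 1 and 2 identify $Y$ from both sides. The network is driven to $Y$, even from a consensus point of $X$. It leaves a point of $Y$ only at the diffusive rate of an unconstrained average, with the factor $1/m$ restored.

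The displacement can persist in the almost sure limit $x^*$ of [1, Theorem 2]. Suppose the step equals $\alpha$ up to time $T$, after which $\alpha(k)\le\alpha$, $\sum\alpha(k)=\infty$ and $\sigma^2\sum_{k>T}\alpha(k)^2\le s^2$. For $y\in X$, each later step increases $\mathbb E|\mathbf x(k)-y|^2$ by at most $n\sigma^2\alpha(k)^2$. Conditioning on $\mathcal F_T$ and using Fatou's lemma gives $\mathbb E\operatorname{dist}(x^*,Y)\le\mathbb E\Delta(T)+\sqrt n\,s$.

## III. Distributed Optimization

The agents now aim to minimize $f=\frac1m\sum_if_i$ over $X$. With noisy subgradients as inputs, (1) is the optimization algorithm of [1].

### A. Assumptions

*Assumption 4:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz, $\gamma>0$, and

$$\mathbb E[g_i(k+1)\mid\mathcal F_k,\xi(k+1)]\in\partial f_i(v_i(k+1)).$$

Let $y^*$ minimize $f$ over $Y$, and put $f_Y=f(y^*)$. For explicit formulas we also use the following special case of Assumptions 1 and 2.

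*Assumption 5:* The graph is simple, connected and $d$-regular, with unit weights, and $2\alpha d\le1$. The link noises are independent $N(0,\sigma_0^2I_n)$ vectors, so $\Gamma=\sigma^2I$ with $\sigma^2=d\sigma_0^2$.

Under Assumption 5, $t_{\rm cov}$ and $t_{\rm hit}$ denote the maximal expected cover time and hitting time of simple random walk.

### B. Size of the margin

When agents share constraints, $Y$ is close to an intersection of eroded sets. We use the Sudakov–Fernique inequality [18]: among centered Gaussian processes, larger increment variances give a larger expected supremum.

*Lemma 6:* Let Assumptions 1–3 hold with $\Gamma=\Gamma_0\otimes I_n$. Partition the agents into groups $V_1,\dots,V_p$, with $X_i=K_l$ for $i\in V_l$. Let $\rho_l=\mathbb E\max_{i\in V_l}\phi_{i1}$, where $\phi_{i1}$ is the first coordinate of $\phi_i$. Then the Hausdorff distance between $Y$ and

$$Z=\bigcap_{l=1}^p(K_l\ominus\rho_l)$$

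is at most $C\kappa s(\sqrt n+\sqrt{\ln p})$.

*Proof:* Let $\Psi(y)=\max_l(\operatorname{sd}_{K_l}(y)+\rho_l)$, so that $Z=\{\Psi\le0\}\subseteq X$. For every unit vector $\omega$, the family $(\omega'\phi_i)_i$ has the law of $(\phi_{i1})_i$. Moving the suprema over $l$ and $\omega$ outside the expectation gives $\Psi\le\Phi$.

For unit vectors $\omega,\tilde\omega$,

$$\mathbb E(\omega'\phi_i-\tilde\omega'\phi_j)^2\le\mathbb E(\phi_{i1}-\phi_{j1})^2+s^2\|\omega-\tilde\omega\|^2.$$

Comparison with $\phi_{i1}+s\omega'\zeta$, for an independent standard Gaussian $\zeta$, gives Chevet's bound

$$\mathbb E\max_{i\in V_l}\|\phi_i\|\le\rho_l+\sqrt n\,s.\tag{12}$$

Each of these $p$ maxima is an $s$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, their largest deviation from their means has expectation at most $s\sqrt{2\ln p}$. Therefore $\Phi\le\Psi+s(\sqrt n+\sqrt{2\ln p})$, and (3) bounds the distance from any point of $Z$ to $Y$.

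Conversely, $\Psi\le s$ on $Y$ and $\Psi(\bar z)\le-\delta$. The convex combination in the proof of (3) places each point of $Y$ within $\kappa s$ of $Z$. ■

A constraint held by a single agent has $\rho_l=0$. One held by all agents has the margin $\rho=\mathbb E\max_i\phi_{i1}$, which we now compute.

*Lemma 7:* Under Assumption 5, put $\rho_\circ=\sigma_0\sqrt{\alpha t_{\rm cov}/m}$. Then

$$c\le\frac\rho{\rho_\circ}\le C,\qquad\Big|\frac\rho{\rho_\circ}-1\Big|\le C\Big(\alpha d+\sqrt{\frac{t_{\rm hit}}{t_{\rm cov}}}\Big),\qquad s\le\sigma_0\sqrt{\frac{2\alpha t_{\rm hit}}m}.$$

*Proof:* Let $\eta\sim N(0,L^+)$ be the scalar Gaussian free field, and let $M=\mathbb E\max_i\eta_i$. The variance of $\eta_i-\eta_j$ is the effective resistance between $i$ and $j$. By the commute time identity, it is at most $2t_{\rm hit}/(md)$. Since $\eta_i=\frac1m\sum_j(\eta_i-\eta_j)$, the same bound holds for $R$. This proves the estimate on $s$.

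Equation (2) gives $\Sigma=\alpha\sigma^2L^+(2I-\alpha L)^{-1}$, and $\lambda_{\max}(L)\le2d$. By Sudakov–Fernique,

$$\tfrac12\alpha d\sigma_0^2M^2\le\rho^2\le\tfrac12\alpha d\sigma_0^2M^2/(1-\alpha d).$$

The graph has $md/2$ edges. The ratio $t_{\rm cov}/(\frac12mdM^2)$ lies between two universal positive constants [13], and differs from $1$ by at most $C\sqrt{t_{\rm hit}/t_{\rm cov}}$ [14, Corollary 1.5]. The remaining estimates follow. ■

### C. Preliminary Results

Define

$$\mathcal E=G\Big(\frac{ns^2}\beta+\kappa^2\beta\Big)=\frac{n\alpha^2\sigma^2}{m\gamma}+\kappa^2G^2mR\,\frac\gamma\alpha.$$

Its minimum over $\gamma$ is $2G\kappa\sqrt n\,s$, attained at

$$\gamma^\circ=\frac{\sqrt n\,s}{\kappa GJ}=\frac{\sigma\sqrt n}{\kappa Gm\sqrt R}\,\alpha^{3/2}.$$

*Lemma 8:* Let Assumptions 1–4 hold. Choose $y\in Y_0$ with $\|y-y^*\|\le2\kappa s$, and define $U_k$ using this $y$ and $a=0$. Then

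$$U_{k+1}\le U_k-2\gamma\big(\mathbb Ef(\bar x(k))-f_Y\big)+C\gamma\mathcal E.$$

*Proof:* By Assumption 4,

$$\mathbb E[g_i(k+1)'p_i(k+1)]\ge\mathbb Ef_i(v_i(k+1))-\mathbb Ef_i(y+\psi_i(k+1)).$$

By Jensen's inequality, the first term is at least $\mathbb Ef_i((W\mathbf x(k))_i)$. We also have

$$\mathbb E|W\mathbf x(k)-\bar x(k)|\le\mathbb E|\Pi\mathbf x(k)|\le Q_k+3\sqrt n\,s.$$

The Lipschitz bound and Lemma 3.3 therefore give

$$\frac1m\sum_i\mathbb E[g_i(k+1)'p_i(k+1)]\ge\mathbb Ef(\bar x(k))-f_Y-G(Q_k+6\sqrt n\,s+2\kappa s).$$

Expand the square in (5). Using $\gamma G=\beta/J$ and $J\ge1$, we obtain

$$U_{k+1}\le U_k-2\gamma\big(\mathbb Ef(\bar x(k))-f_Y\big)+\frac{5ns^2-Q_k^2+2\beta(Q_k+6\sqrt n\,s+2\kappa s)+\beta^2}J.$$

Since $2\beta Q_k-Q_k^2\le\beta^2$, the last term is at most $C(ns^2+\kappa^2\beta^2)/J=C\gamma\mathcal E$. ■

### D. The problem solved by the algorithm

*Theorem 2:* Let Assumptions 1–4 hold, and put $D=|\mathbf x(0)-y^*|$. For every $T\ge\kappa^2J$,

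$$\big\langle\mathbb E\,|f(\bar x(k))-f_Y|\big\rangle_T\le C\Big(\frac{D^2}{\gamma T}+\mathcal E\Big).$$

In particular, for $\gamma=\gamma^\circ$ the limit superior of the left side is at most $CG\kappa\sqrt n\,s$.

*Proof:* We have $U_0\le C(D^2+\kappa^2ns^2)$ and $\kappa^2ns^2/(\gamma T)\le Gns^2/\beta$. Summing Lemma 8 thus gives the stated bound without the absolute value.

Next, $f(\bar x(k))\ge f_Y-G\Delta(k)$, so

$$|f(\bar x(k))-f_Y|\le f(\bar x(k))-f_Y+2G\Delta(k).$$

By Theorem 1.1,

$$G\langle\mathbb E\Delta(k)\rangle_T\le C\big(G\kappa^2JD/T+\mathcal E\big).$$

Finally,

$$\frac{G\kappa^2JD}T\le\frac{D^2}{\gamma T}+\frac{\gamma G^2\kappa^4J^2}T\le\frac{D^2}{\gamma T}+G\kappa^2\beta.$$

Combining these bounds proves the theorem. ■

Theorem 2 and Lemmas 6 and 7 give the following.

*Corollary 1:* Let Assumptions 1–5 hold, with $X_i=X$ for all $i$ and $\gamma=\gamma^\circ$. Then

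$$\limsup_{T\to\infty}\Big\langle\mathbb E\,\Big|f(\bar x(k))-\min_{X\ominus\rho}f\Big|\Big\rangle_T\le CG\kappa\sigma_0\sqrt{\frac{n\alpha t_{\rm hit}}m}.$$

For example, on the two-dimensional torus $t_{\rm cov}\sim m(\ln m)^2/\pi$ [19], while $t_{\rm hit}=O(m\ln m)$. Fix $X$, $f$, $G$, $\sigma_0$ and a positive number $r$ smaller than the inradius of $X$. Let $m\to\infty$ with $\alpha=\pi r^2/(\sigma_0\ln m)^2$.

Then $s\to0$ and $\rho\to r$, and by (12) Assumption 3 holds with a fixed $\delta$. By Theorem 1.3, the long-run disagreement of each agent tends to zero. Nevertheless, the long-run objective value tends to the minimum over $X\ominus r$.

We now show that retuning $\gamma$ cannot avoid an error of this size. Take $n=1$, $f_i(x)=x$ and exact subgradients. Let

$$\operatorname{Err}(\gamma)=\sup\ \max_i\ \limsup_{T\to\infty}\langle\mathbb E|x_i(k)|\rangle_T,$$

where the supremum is over initial points and over closed intervals $X_i$ whose intersection is $[0,1]$. All these problems have the solution $0$.

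*Theorem 3:* There are universal constants $c_0,C_0>0$ such that the following holds under Assumption 5. If $t_{\rm cov}\ge C_0t_{\rm hit}$ and $\rho_\circ\le c_0$, then

$$c\,\sigma_0\sqrt{\frac{\alpha t_{\rm cov}}m}\ \le\ \inf_{\gamma>0}\operatorname{Err}(\gamma)\ \le\ C\sigma_0\sqrt{\frac{\alpha t_{\rm cov}}m}.$$

*Proof:* By (12) and Lemma 7, $s+\mathbb E\|\phi\|_\infty\le C\rho_\circ$. For small $c_0$, Assumption 3 therefore holds with $\delta=1/4$ and $\kappa=4$. Since $\Phi(0)\le\mathbb E\|\phi\|_\infty$, inequality (3) gives $0\le f_Y\le C\rho_\circ$. Theorems 2 and 1.3 with $\gamma=\gamma^\circ$ prove the upper bound.

For the lower bound, fix $\gamma$ and first take every $X_i=[0,1]$. Each $y\in Y$ satisfies $s\ge\Phi(y)\ge\rho-y$. Theorem 1.1 then gives, for a universal $C_2$,

$$\operatorname{Err}(\gamma)\ge\rho-C_2(s+\beta).\tag{13}$$

Next choose $i$ with $L^+_{ii}=R$. Take $X_i=[0,1]$ and $X_j=\mathbb R$ for $j\ne i$. By Theorem 1.1, $\mathbb E\mathbf x(k)$ is bounded. Let $\mathbf 1$ be the vector of ones and $\mathbf 1_i$ the $i$th basis vector. Averaging (1) over time gives

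$$\alpha L\langle\mathbb E\mathbf x(k)\rangle_T+\gamma\mathbf 1-\langle\mathbb Ee_i(k+1)\rangle_T\,\mathbf 1_i\longrightarrow0.$$

Summing the coordinates shows that $\langle\mathbb Ee_i(k+1)\rangle_T\to m\gamma$. Applying $L^+$ and reading coordinate $i$, we obtain

$$\langle\mathbb Ex_i(k)-\mathbb E\bar x(k)\rangle_T\longrightarrow m\gamma R/\alpha=\beta.$$

Hence $\beta\le2\operatorname{Err}(\gamma)$. With (13), this yields $(1+2C_2)\operatorname{Err}(\gamma)\ge\rho-C_2s$. By Lemma 7, the right side is at least $c\rho_\circ$ when $C_0$ is large. ■

Finally, we return to diminishing steps. Fix $1/2<\vartheta<2/3$. During stage $j$, that is, for $2^j\le k<2^{j+1}$, use $\alpha=2^{-j\vartheta}/\lambda_{\max}(L)$ and the corresponding $\gamma^\circ$. Since $\gamma^\circ$ is proportional to $\alpha^{3/2}$, these sequences satisfy all the step size conditions of [1, Assumption 5]. Let $Y^j$ and $s_j$ denote $Y$ and $s$ during stage $j$.

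*Corollary 2:* Fix the network and the problem, and let Assumptions 1, 2 and 4 hold. Suppose that the $X_i$ are compact and convex, that $X$ has diameter $B$ and contains a ball of radius $2\delta$, and that $f$ is strongly convex on $X$. Then, with $\kappa=B/\delta$, for all large $j$,

$$2^{-j}\sum_{k=2^j}^{2^{j+1}-1}\mathbb E\,\Big|f(\bar x(k))-\min_{Y^j}f\Big|\le CG\kappa\sqrt n\,s_j.$$

*Proof:* Assumption 3 holds for large $j$. In this proof, $O(\cdot)$ and $c'>0$ may depend on everything except $j$ and $k$. Let $x^\star$ minimize $f$ over $X$. By (3), $f_Y-f(x^\star)=O(\sqrt\alpha)$. Strong convexity then shows that $\|y^*-x^\star\|^2$ and $\|y-x^\star\|^2$ are $O(\sqrt\alpha)$, where $y$ is the point in Lemma 8.

Let $z_k\in Y$ attain $\Delta(k)$. By compactness, $\Delta(k)^2=O(\Delta(k))$, so

$$U_k=O\big(\mathbb E\|z_k-x^\star\|^2+\mathbb E\Delta(k)+\sqrt\alpha\big).$$

Strong convexity at $z_k$ and the Lipschitz bound now give

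$$\mathbb Ef(\bar x(k))-f_Y\ge c'U_k-O(\mathbb E\Delta(k)+\sqrt\alpha).$$

We apply the earlier results conditionally on the start of the stage. Theorem 1.1 gives $\mathbb E\Delta(k)=O(\sqrt\alpha)$ throughout its second half. There, Lemma 8 yields

$$U_{k+1}\le(1-2c'\gamma)U_k+O(\gamma\sqrt\alpha).$$

The numbers $U_k$ are bounded, and $2^j\gamma$ grows exponentially in $j$. Hence $\mathbb E|\mathbf x(k)-x^\star|^2=O(\sqrt\alpha)$ at the end of the stage. In the next stage, therefore, $\mathbb ED^2/(\gamma T)=o(\sqrt\alpha)$, where $T$ is the stage length. Theorem 2 completes the proof. ■

## IV. Conclusion

On a fixed network with Gaussian link noise and a sufficiently large interior ball, the algorithms of [1] behave like averaged methods for a chance-constrained problem. On regular graphs, the margin of a common constraint is set by the cover time, while the remaining error is controlled by the hitting time. The estimates separate the two when the ratio of these times is large relative to the dimension and the condition number. They do not separate them on graphs such as cycles, where the two times are comparable. We do not claim that the dependence on $n$ and $\kappa$ is optimal. Time-varying graphs and non-Gaussian noise are not covered.
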